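\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\safe}{\mathcal{S}^\star}
\newcommand{\fail}{\mathcal{F}}
\newcommand{\hist}{\mathcal{H}}
\newcommand{\wbar}{\overline{w}}

\begin{document}

\begin{center}
{\bf\LARGE Near Optimal Reinforcement Learning With An\\[3pt] Effective Planning Window:\\[6pt] A Subpolynomial Dependence On The Horizon}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Effective Planning Window (EPW) condition of Malik, Pacchiano, Srinivasan and Li describes games in which an irrecoverable mistake ends the episode within $C$ further steps. For horizon $H$, $A$ actions and a Lipschitz policy class with $k$ parameters, they showed that $\widetilde O(H^3A^{2C+2}k/\epsilon^2)$ trajectories suffice to learn an $\epsilon$-optimal policy. We determine the minimax sample complexity of this problem. Up to logarithms and factors polynomial in $C$, it equals
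\[
\frac{k}{\epsilon}\cdot\inf_{m\in\{1,2,\dots\}}A\,\Lambda^{(m+1)/2}H^{1/m},\qquad\text{where }\Lambda=A^{C-1}(A-1).
\]
For fixed $A$ and $C$ with $\Lambda\ge2$, the dependence on the horizon is therefore $\exp((1+o(1))\sqrt{2\ln\Lambda\ln H})$. This is smaller than every power of $H$ and larger than every power of $\ln H$. The policy attaining this rate remembers a short stretch of its past. We also learn a Markov policy from $\widetilde O(C^2A^{C+1}\min\{H,e^{O(\sqrt{C\ln A\ln H})}\}k/\epsilon)$ trajectories. Neither upper bound adds an assumption on the game or the policy class.
\end{abstract}

\section{Introduction}

In many control tasks an episode is long, but the consequences of a mistake arrive quickly. A car that brakes too late crashes within seconds, however long the journey. Malik, Pacchiano, Srinivasan and Li~\cite{malik21} formalized this property of a Markov decision process (MDP) as the Effective Planning Window (EPW) condition. They proved that it makes reinforcement learning (RL) tractable with arbitrary states and stochastic transitions, provided that a Lipschitz policy class contains a winning policy. No model of the dynamics or the value function is needed.

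Their algorithm learns one timestep at a time. It uses
\begin{equation}\label{eq:old}
\widetilde O\left(H^3A^{2C+2}k/\epsilon^2\right)
\end{equation}
trajectories, where $H$ is the horizon, $A$ the number of actions, $C$ the window and $k$ the number of policy parameters. They also observed that some exponential dependence on $C$ is necessary. To our knowledge, \eqref{eq:old} has remained the best guarantee for this model.

The condition is meant for games with $C$ much smaller than $H$, so the role of the horizon is of particular interest. Any method that collects new episodes for each timestep pays at least a factor $H$. On the other hand, each lost episode locates a mistake to within $C+1$ steps, which suggests that $H$ might not matter at all. This leads to our question.
\begin{center}
\textbf{If mistakes are revealed within $C$ steps, how many episodes does learning require,\\ and how does this number grow with the horizon?}
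\end{center}
The answer lies strictly between the two guesses above. Our contributions are as follows.
\begin{itemize}
\item We give an algorithm using $\widetilde O(C^3\Gamma k/\epsilon)$ trajectories (Theorem~\ref{thm:main}). The quantity $\Gamma$, defined in Eq.~\eqref{eq:gamma}, is at most $A^{C+1}H$, and is $H^{o(1)}$ for fixed $A$ and $C$. The algorithm explores many times in each episode, and uses a hierarchy of increasingly long tests to learn from the failures that its own exploration causes.
\item We give a variant that returns a Markov policy (Theorem~\ref{thm:markov}). Its bound is also linear in $1/\epsilon$, is never worse than $\widetilde O(C^2A^{C+1}Hk/\epsilon)$, and is subpolynomial in $H$.
\item We prove that every algorithm needs $\widetilde\Omega(\Gamma k/(C\epsilon))$ trajectories (Theorem~\ref{thm:lower}). So the first bound is optimal up to logarithms and powers of $C$, and a polylogarithmic dependence on $H$ is impossible in general.
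\end{itemize}

\section{Related Work}

\textbf{Short Planning Windows.} The closest work is~\cite{malik21}. We take from it the model, and the idea of playing $C+1$ uniformly random actions and reweighting the outcome. Laidlaw, Russell and Dragan~\cite{laidlaw23} study a related window $W$ in deterministic MDPs, where $H^2A^W$ timesteps suffice. Laidlaw et al.~\cite{laidlaw24} treat stochastic MDPs with a small effective horizon, assuming an action gap and a regression oracle for $Q$-functions. These algorithms also collect new episodes for each timestep. Thomas, Luo and Ma~\cite{thomas21} use a similar rapid failure assumption to guarantee safety in deterministic systems, given a calibrated model.

\medskip\noindent\textbf{Learning With Only A Policy Class.} Without a condition like EPW, RL can require exponentially many episodes even when a class of small logarithmic cardinality contains an optimal policy~\cite{dann21}. Jia et al.~\cite{jia23} and Li et al.~\cite{li26span} instead restrict the class through its spanning capacity. Krishnamurthy, Li and Sekhari~\cite{kls25} and Li~\cite{li26reset} study stronger forms of access, such as exploratory resets. We assume neither, so those upper bounds do not yield ours. Our lower bound borrows a device from~\cite{dann21,jia23}: a combination lock whose status is hidden behind a large set of random labels. The overlapping locks and graded risks that produce our rate are, to our knowledge, new.

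\medskip\noindent\textbf{Online Learning.} Our updates follow the weighted majority method~\cite{lw94} and its importance weighted version for bandits~\cite{auer02}. In the delayed ambiguous reinforcement model of Auer and Long~\cite{auerlong99}, a learner makes several predictions and hears only whether all were right. A known strategy there takes successive plurality votes among the hypotheses that won the previous votes; see Geneson and Tang~\cite{geneson24}. Our audits use this rule. In that model the groups of predictions are disjoint and known to the learner. Under EPW the relevant windows overlap and are identified only after a failure, which is the source of the horizon dependence.

\section{Problem Formulation}

\subsection{Problem Statement}

\textbf{Notation \& Preliminaries.} We follow the setting of~\cite{malik21}. An MDP $\mathcal M$ has states $\mathcal S\subseteq\mathbb R^d$, divided into levels $0,\dots,H-1$, an initial state $s_0$, and an action set $\mathcal A$ of size $A\ge2$. The state and action at time $t$ are $s_t$ and $a_t$. A policy may randomize and may use the history of the current episode. It is \emph{Markov} if its action distribution depends only on the current state. We write $V(\pi)$ for the expected total reward of $\pi$ from $s_0$. The learner is given a class of Markov policies $\pi(\theta)$, $\theta\in\Theta\subseteq\mathbb R^k$, and $\pi^a_s(\theta)$ is the probability of action $a$ in state $s$. All sets and maps are assumed measurable, and ties are broken in a fixed order. The notation $O(\cdot)$ hides only universal constants, and a tilde also hides logarithms.

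\medskip\noindent\textbf{Query Model.} The learner plays episodes from $s_0$, with no simulator or resets. Its cost is the number of trajectories. Given $\epsilon,\delta\in(0,1)$, it must return a policy whose value is within $\epsilon$ of optimal, with probability at least $1-\delta$.

\subsection{Effective Planning Window Condition}

The following three conditions are those of~\cite{malik21}.

\begin{condition}[Regular Policy Class]
For all $\theta,\theta'\in\Theta$ and all $s,a$, we have $\|\theta\|_2\le B$ and $|\pi^a_s(\theta)-\pi^a_s(\theta')|\le\phi\|\theta-\theta'\|_2$.
\end{condition}

\begin{condition}[Generic Game]
An episode ends when it enters a set $\fail$ of failure states. Its total reward is $1$ if it reaches a state of level $H-1$ outside $\fail$, and is $0$ otherwise. Some $\theta^\star\in\Theta$ satisfies $V(\pi(\theta^\star))=1$.
\end{condition}

A state outside $\fail$ is \emph{safe} if $\pi(\theta^\star)$ wins almost surely from it. The set of safe states is $\safe$, and all other states are \emph{unsafe}. The learner observes failure but does not observe safety. Let $T$ be the first time with $s_T\in\fail$, and let $T=\infty$ in a winning episode. By convention $s_t=s_T$ for $t>T$. Throughout, we put
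\[
h=H-1-C.
\]

\begin{condition}[Effective Planning Window]\label{cond:epw}
Under uniformly random actions, almost surely, every $t\le h$ with $s_{t+C}\notin\fail$ satisfies $s_t\in\safe$.
\end{condition}

In~\cite{malik21} this is phrased by requiring every $C$-step ancestor of a non-failure state to be safe, for a class containing the uniform policy. Condition~\ref{cond:epw} is the almost sure form of that requirement, which is how their proof uses it. Our lower bound instances satisfy the ancestor formulation as well. We call a pair $(\mathcal M,\pi(\Theta))$ satisfying all three conditions an \emph{EPW game}. The condition persists when $C$ is increased, so we assume $1\le C\le H-1$. As in~\cite{malik21}, the learner knows $C$, $B$ and $\phi$.

\section{Main Results}

We first define the rate. Let $\Lambda=A^{C-1}(A-1)$, so that $A^C/2\le\Lambda<A^C$. If $\Lambda\ge2$, let $m$ be the positive integer with
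\[
\Lambda^{m(m-1)/2}\le H<\Lambda^{m(m+1)/2}.
\]
In the remaining case $(A,C)=(2,1)$, let $m=\lceil\log_2H\rceil$. Set
\begin{equation}\label{eq:gamma}
\Gamma=A\,\Lambda^{(m+1)/2}H^{1/m}.
\end{equation}
In both cases $m\le1+\log_2H$, and the definitions give
\begin{equation}\label{eq:gammafacts}
A\Lambda^m\le\Gamma\le2A\Lambda^{m+1},\qquad\prod_{r=1}^m\frac{A\Lambda^r}{\Gamma}=\frac1H.
\end{equation}
Suppose $\Lambda\ge2$. Comparing consecutive integers shows that our $m$ minimizes the right side of Eq.~\eqref{eq:gamma}. Thus $\Gamma$ grows like $H$ until $H=\Lambda$, like $H^{1/2}$ until $H=\Lambda^3$, like $H^{1/3}$ until $H=\Lambda^6$, and so on. The AM--GM inequality, and comparison with the integer $\lceil\sqrt{2\ln H/\ln\Lambda}\rceil$, give
\begin{equation}\label{eq:asymptotic}
A\sqrt\Lambda\;e^{\sqrt{2\ln\Lambda\ln H}}\le\Gamma\le A\Lambda\;e^{\sqrt{2\ln\Lambda\ln H}}.
\end{equation}

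Our method works with a finite class $\Pi$ of deterministic policies. Take a maximal subset of $\Theta$ whose points are more than $1/(2A\phi)$ apart. For each of its points $\theta$, put the greedy policy $s\mapsto\arg\max_a\pi^a_s(\theta)$ in $\Pi$. We will see that one of these policies wins almost surely.

The learner maintains a distribution $w$ on $\Pi$. An \emph{update} is a pair $(X,\beta)$ with $X\subseteq\Pi$ and $\beta\in[0,1]$. It replaces $w$ by
\begin{equation}\label{eq:update}
w'(\pi)=w(\pi)\,\frac{1-\beta\,\I\{\pi\in X\}}{1-\beta\,w(X)}.
\end{equation}
An \emph{exploration scheme} specifies two things for each $w$: a way to play one episode and produce an update, and a policy $\rho_w$. Algorithm~\ref{alg:main} turns a scheme into a learner. It treats the last $C$ actions separately, because the EPW condition does not constrain unsafe states after time $h$.

\begin{algorithm}[t]
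\caption{Learning from an exploration scheme}\label{alg:main}
\begin{algorithmic}[1]
\State Inputs: an exploration scheme, sample sizes $n_1,n_2$. Let $w_1$ be uniform on $\Pi$.
\For{$i=1,\dots,n_1$}
\State Play one episode of the scheme with weights $w_i$, and apply its update to get $w_{i+1}$.
\EndFor
\State Let $\overline\rho$ be the policy that draws $i\le n_1$ uniformly and then follows $\rho_{w_i}$.
\State Play $n_2$ episodes using $\overline\rho$ before time $h$ and uniform actions at times $h,\dots,H-2$. Draw these $C$ actions even if the episode has already failed.
\State Let $\widehat\pi\in\Pi$ minimize the number of these episodes that fail and have $a_t=\widehat\pi(s_t)$ for all $h\le t\le H-2$.
\State \Return the policy that follows $\overline\rho$ before time $h$ and $\widehat\pi$ from then on.
\end{algorithmic}
\end{algorithm}

To describe our main scheme, write $X(s,a)=\{\pi\in X:\pi(s)=a\}$ and $w(s,a)=w(\Pi(s,a))$. The \emph{plurality action} of $X$ at $s$ is the action maximizing $w(X(s,a))$. For $0<\gamma\le1/2$ define
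\[
\wbar_\gamma(s,a)=\max\{w(s,a)-\gamma/A,\,0\},\qquad\nu_\gamma(a\mid s)=\frac{\wbar_\gamma(s,a)}{\sum_{a'}\wbar_\gamma(s,a')}.
\]
The denominator is at least $1-\gamma$, so $\nu_\gamma\le2\wbar_\gamma$.

\begin{definition}[Probe]
A $\gamma$-probe begun at time $t$ has $C+1$ steps. Let $X_0=\Pi$. At step $j$, the probe draws $u_j\in\mathcal A$ uniformly and sets $X_j=X_{j-1}(s_{t+j-1},u_j)$. Step $j$ is \emph{clean} if $w(X_i)\ge\gamma A^{-i}$ for all $i\le j$. At a clean step the probe plays $u_j$. At other steps it follows a fallback rule chosen by the scheme. If failure occurs immediately after a clean step $j$, the \emph{standard update} is $(X_j,\gamma A^{j-C-1})$.
\end{definition}

For $m\ge2$, our scheme is Algorithm~\ref{alg:audit}, with parameters
\begin{equation}\label{eq:params}
\gamma=\frac1{144Cm},\quad\kappa=\frac{\gamma}{16C},\quad\eta=\frac{\gamma}{A^{C+1}},\quad q_r=\frac{\kappa A\Lambda^r}{\Gamma}\ \ (1\le r\le m),\quad\lambda=\frac{q_1\eta}{12m}.
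\end{equation}
By Eq.~\eqref{eq:gammafacts}, each $q_r$ is at most $\kappa$. The scheme uses independent coins $\xi_{t,r}\sim\mathrm{Bernoulli}(q_r)$ for $t\ge0$. Let $\mathcal E$ be the event that there are no times $t_1,\dots,t_m$ with
\begin{equation}\label{eq:chain}
t_1<h,\quad t_2=t_1+C+1,\quad1\le t_{r+1}-t_r\le C\ \ (2\le r<m),\quad\xi_{t_r,r}=1\ \ (1\le r\le m).
\end{equation}
The policy $\rho_w$ draws the coins conditionally on $\mathcal E$ and then acts as in Algorithm~\ref{alg:audit}. For $m=1$ we use the simpler scheme of Appendix~\ref{app:markov}.

\begin{algorithm}[t]
\caption{One episode of probes and audits, given $w$}\label{alg:audit}
At each time $t$ before failure, apply the first of these rules that is applicable.
\begin{enumerate}[(R1),itemsep=0pt,topsep=3pt]
\item If a probe is in progress, continue it.
\item If $t<h$, no audit of rank $m$ has begun, and $\xi_{t,1}=1$, then discard any audit in progress, set $X=\Pi$, and begin a $\gamma$-probe.
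\item If $a_{t-1}$ had rank $r\in\{1,\dots,m-1\}$ and $\xi_{t,r+1}=1$, then discard any audit in progress and begin an audit of rank $r+1$, keeping $X$.
\item If an audit is in progress, continue it.
\item Play $a_t\sim\nu_\gamma(\cdot\mid s_t)$. This action has rank $0$.
\end{enumerate}
\textbf{Probes.} The fallback is the plurality action of $X$. All probe actions have rank $1$.

\smallskip
\textbf{Audits.} An audit of rank $r$ has $C$ steps. Each plays the plurality action of $X$, which has rank $r$, with one exception. At step $C$, if some action $a$ satisfies
\[
w(s_t,a)\ge1/m\qquad\text{and}\qquad w(X(s_t,a))\ge w(X)/(mA),
\]
then the audit plays such an action. This action is called a \emph{shortcut} and has rank $0$.

\smallskip
\textbf{Tracking.} After each action of a probe or audit, replace $X$ by $X(s_t,a_t)$.

\smallskip
\textbf{Update.} If failure immediately follows a clean probe step, use the standard update. If it immediately follows another probe step, use $(X,\lambda/w(X))$. If it immediately follows an audit step, use $(X,1)$. In all other cases leave $w$ unchanged.
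\end{algorithm}

Here is the intuition, ignoring factors of $C$ and $m$. To blame a failure on an action, we keep playing consistently with some set of policies for $C$ more steps. A probe does this for ordinary actions, and a failure then counts against weight about $1/(A\Lambda)$. But the probe's own actions may be mistakes. Testing those requires $C$ further consistent steps, which is an audit of rank $2$, and these steps must be tested in turn. A failure at rank $r$ removes weight about $1/(A\Lambda^r)$. To gain $1/K$ per mistake, we must therefore enter rank $r$ with probability $q_r\approx A\Lambda^r/K$. The hierarchy can stop at rank $m$ once $Hq_1\cdots q_m\approx1$, since a constant fraction of episodes then never reach that rank. Solving gives $K\approx\Gamma$. The shortcut is what replaces $A^C$ by $\Lambda$: an action that is popular in all of $\Pi$ can be tested by a new probe and needs no audit.

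We now state our main result. Write
\[
D=k\ln(1+4A\phi B)+\ln(2/\delta).
\]

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$. With the scheme above and suitable $n_1,n_2$, Algorithm~\ref{alg:main} uses
\[
O\left(\frac{C^3m^3\,\Gamma D}{\epsilon}\right)
\]
trajectories. In every EPW game, with probability at least $1-\delta$, it returns a policy $\pi$ with $V(\pi)\ge V(\pi(\theta^\star))-\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Besides counters and randomness drawn at the start, the returned policy needs only its last $mC$ states and actions. The algorithm of~\cite{malik21} returns a Markov policy, and the next theorem improves on \eqref{eq:old} under that restriction as well.

\begin{theorem}\label{thm:markov}
Let $\epsilon,\delta\in(0,1)$. There is an algorithm that uses
\[
O\left(\frac{C^2A^{C+1}D}{\epsilon}\min\left\{H,\;e^{2\sqrt{\ln(64CA^C)\ln H}}\right\}+\frac{\ln^2(2/\delta)}{\epsilon}\right)
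\]
trajectories and, in every EPW game, with probability at least $1-\delta$ returns a Markov policy $\pi$ with $V(\pi)\ge V(\pi(\theta^\star))-\epsilon$.
\end{theorem}

Both theorems are statistical. The algorithms keep a weight for every member of $\Pi$, whereas~\cite{malik21} calls an optimization oracle over $\Theta$. Our outputs are also formed by voting among policies, rather than by choosing one parameter for each level.

Our last result shows that $\Gamma$ is the right quantity.

\begin{theorem}\label{thm:lower}
Let $A\ge2$, $C\ge1$, $H\ge8C$, $k\ge1$ and $0<\epsilon\le1/10$. There is a Regular policy class with $k$ parameters, $\phi=1$ and $B\le\sqrt k\,A^{2C+1}H$, containing the uniform policy, with the following property. For every algorithm using at most
\[
\frac{\Gamma k}{6000\,Cm\,\epsilon}
\]
trajectories, there is an EPW game with this class on which its output $\pi$ satisfies $V(\pi)<V(\pi(\theta^\star))-\epsilon$ with probability at least $1/3$. The output may be any randomized, history dependent policy.
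\end{theorem}

The proof is in Appendix~\ref{app:lower}. Only the first transition of the hard games is random. At $\delta=1/4$, Theorems~\ref{thm:main} and~\ref{thm:lower} match up to logarithms and powers of $C$. In particular, fix $A,C,k,\epsilon$ with $\Lambda\ge2$, and allow all classes with, say, $\phi B\le H^2$. By Eq.~\eqref{eq:asymptotic}, the minimax number of trajectories as $H\to\infty$ is
\[
\exp\left((1+o(1))\sqrt{2\ln\Lambda\,\ln H}\right).
\]
Theorem~\ref{thm:markov} also matches the lower bound, up to logarithms and powers of $C$, when $H\le\Lambda$. For longer horizons and $\Lambda\ge2$, the exponent in its horizon factor has the optimal order.

\section{Discussion}

We have determined the sample complexity of EPW games up to logarithms and powers of $C$. It is linear in $k$ and $1/\epsilon$. As a function of the horizon it passes through the powers $H,H^{1/2},H^{1/3},\dots$, so it is subpolynomial but in general not polylogarithmic.

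Three questions remain open. First, for long horizons the constant in the exponent of Theorem~\ref{thm:markov} exceeds that of Theorem~\ref{thm:lower}, and we do not know whether Markov outputs are really more expensive. Second, it is unclear whether our rates can be reached with polynomially many calls to an optimization oracle. Third, our audits rely on $\pi(\theta^\star)$ winning almost surely, and it would be useful to find the optimal rate when it wins only with high probability.

\appendix

\section{Upper Bound Proof}\label{app:upper}

We state four lemmas, deduce Theorems~\ref{thm:main} and~\ref{thm:markov}, and then prove the lemmas. Call $a_t$ \emph{fatal} if $s_t$ is safe and $s_{t+1}$ is unsafe. The probability that playing $a$ at $s$ is fatal is
\[
\Delta(s,a)=\I\{s\in\safe\}\,\Prob(s_{t+1}\notin\safe\mid s_t=s,\ a_t=a).
\]

\begin{lemma}\label{lem:structure}
The following hold in every EPW game.
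\begin{enumerate}[(a)]
\item We have $|\Pi|\le(1+4A\phi B)^k$, and some $\pi^\star\in\Pi$ satisfies $\Delta(s,\pi^\star(s))=0$ at every state $s$ of level at most $H-2$.
\item Under any policy, almost surely, if $t\le h$ and $s_t$ is unsafe, then $T\le t+C$ and all later states are unsafe.
\end{enumerate}
\end{lemma}

Since $s_0$ is safe, an episode has at most one fatal action before time $h$, and it has one exactly when $s_h$ is unsafe. If that action is $a_t$, then $T\le t+C+1$. We omit the words ``almost surely'' when using these facts.

Fix $\pi^\star$ as in the lemma. The \emph{gain} of an update is $G=1-w(\pi^\star)/w'(\pi^\star)$. By Eq.~\eqref{eq:update},
\begin{equation}\label{eq:gain}
G=\beta w(X)\quad\text{if }\pi^\star\notin X,\qquad\quad G\ge\beta w(X)-\beta(1+2\beta)\quad\text{if }\pi^\star\in X\text{ and }\beta\le\tfrac12.
\end{equation}
The second bound uses $\beta/(1-\beta)\le\beta(1+2\beta)$. We say that a scheme has \emph{price} $K$ if, in every EPW game and for every $w$ with $w(\pi^\star)>0$, its episode satisfies $w'(\pi^\star)>0$ almost surely and
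\[
\E G\ge\Prob_{\rho_w}(s_h\notin\safe)/K.
\]

\begin{lemma}\label{lem:outer}
Suppose a scheme has price $K$. Run Algorithm~\ref{alg:main} with $n_1=\lceil4KD/\epsilon\rceil$ and $n_2=\lceil12A^CD/\epsilon\rceil$. With probability at least $1-\delta$, its output has value at least $1-\epsilon$.
\end{lemma}

\begin{lemma}\label{lem:audit}
For $m\ge2$, the scheme of Algorithm~\ref{alg:audit} has price $6/\lambda=O(C^3m^3\Gamma)$.
\end{lemma}

\begin{lemma}\label{lem:markov}
There is a scheme in which every $\rho_w$ is a mixture of Markov policies, and whose price is $O\big(C^2A^{C+1}\min\{H,e^{2\sqrt{\ln(64CA^C)\ln H}}\}\big)$.
\end{lemma}

We also use a standard \emph{selection bound}. Let $Y_i\sim\mathrm{Binomial}(n,p_i)$ for $i=1,\dots,N$, with arbitrary dependence between them. Suppose $\min_ip_i\le p/4$ and $n\ge12\ln(N/\delta')/p$. Then with probability at least $1-\delta'$, every index minimizing $Y_i$ has $p_i\le p$. Indeed, the multiplicative Chernoff bounds give $\Prob(Y_i\ge np/2)\le e^{-np/12}$ when $p_i\le p/4$, and $\Prob(Y_i\le np/2)\le e^{-np/8}$ when $p_i>p$. A union bound finishes the argument.

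\subsection{Proof Of Theorems~\ref{thm:main} And~\ref{thm:markov}}

For $m\ge2$, Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:outer} and~\ref{lem:audit}, since $A^C\le\Gamma$. For $m=1$ we have $\Gamma=A\Lambda H\ge A^{C+1}H/2$, so it follows from Lemmas~\ref{lem:outer} and~\ref{lem:markov}.

For Theorem~\ref{thm:markov}, apply Lemmas~\ref{lem:outer} and~\ref{lem:markov} with $\epsilon/8$ and $\delta/2$. With probability at least $1-\delta/2$, this yields a mixture of Markov policies that fails with probability at most $\epsilon/8$. Draw $N=\lceil\log_2(4/\delta)\rceil$ independent components of the mixture. By Markov's inequality, each has failure probability at most $\epsilon/4$ with probability at least $1/2$. Hence one of them does, except with probability $\delta/4$. Run each component for $\lceil12\ln(4N/\delta)/\epsilon\rceil$ episodes and return one with the fewest failures. By the selection bound its value is at least $1-\epsilon$, except with a further probability $\delta/4$. This step uses $O(\ln^2(2/\delta)/\epsilon)$ trajectories. \qed

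\subsection{Proof Of Lemma~\ref{lem:outer}}

Let $e_i=\Prob_{\rho_{w_i}}(s_h\notin\safe)$, which is determined by the first $i-1$ episodes. Conditionally on those episodes, the definition of price gives
\[
\E\left[\frac1{w_{i+1}(\pi^\star)}\right]\le\frac{1-e_i/K}{w_i(\pi^\star)}\le\frac{\exp(-e_i/K)}{w_i(\pi^\star)}.
\]
So $\exp(\sum_{j<i}e_j/K)/w_i(\pi^\star)$ is a supermartingale with initial value $|\Pi|$. Weights are at most one, and therefore $\E\exp(\sum_{i\le n_1}e_i/K)\le|\Pi|$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
\Prob_{\overline\rho}(s_h\notin\safe)=\frac1{n_1}\sum_{i\le n_1}e_i\le\frac{K\ln(2|\Pi|/\delta)}{n_1}\le\frac\epsilon4.
\]

Fix such a $\overline\rho$. Let $F(\pi)$ be the failure probability of following $\overline\rho$ before time $h$ and $\pi$ afterwards. Lemma~\ref{lem:structure}(a) gives $F(\pi^\star)\le\epsilon/4$. In each of the last $n_2$ episodes, the $C$ uniform actions all agree with $\pi$ with probability $A^{-C}$. Conditionally on this agreement, the trajectory has the law of $\overline\rho$ followed by $\pi$. Thus the count for $\pi$ in Algorithm~\ref{alg:main} is $\mathrm{Binomial}(n_2,A^{-C}F(\pi))$. The selection bound with $p=A^{-C}\epsilon$ and $\delta'=\delta/2$ gives $F(\widehat\pi)\le\epsilon$. \qed

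\subsection{Proof Of Lemma~\ref{lem:audit}}\label{app:audit}

Let $\hist_t$ be the history consisting of $s_0,\dots,s_t$ and all actions, draws and coins at times before $t$. We need two auxiliary lemmas, proved in Appendices~\ref{app:probe} and~\ref{app:mass}. The first says that a probe gains from a fatal first action, and loses very little when the fatal action came before the probe.

\begin{lemma}\label{lem:probe}
Let $0<\gamma\le1/2$ and $\eta=\gamma A^{-C-1}$. Suppose a $\gamma$-probe, with any fallback rule, begins at a time $t<\min\{h,T\}$ and is not interrupted. Let $g$ be the gain of its standard update if failure immediately follows one of its clean steps, and let $g=0$ otherwise. Conditionally on the history at its start, the following hold.
\begin{enumerate}[(a)]
\item If $s_t$ is safe, then $\E g\ge\eta\sum_a\wbar_\gamma(s_t,a)\Delta(s_t,a)$.
\item If $s_t$ is unsafe, then $\E g\ge-3\gamma\eta$.
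\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:mass}
In Algorithm~\ref{alg:audit}, the tracked set satisfies
\begin{enumerate}[(a)]
\item $w(X)\ge\gamma A^{-j}$ after step $j$ of a probe;
\item $w(X)\ge\eta\Lambda^{1-r}/3$ after any action of rank $r\ge1$;
\item $w(X)\ge\eta\Lambda^{-r}/(6m)$ after any step of an audit of rank $r+1$.
\end{enumerate}
\end{lemma}

Consider one episode of Algorithm~\ref{alg:audit} with independent, unconditioned coins. Let $\sigma$ be the time at which the first audit of rank $m$ begins, with $\sigma=\infty$ if there is none. Let $\mathcal D$ be the event that a fatal action occurs before time $\min\{h,\sigma\}$, and put $f=\Prob(\mathcal D)$. Write $f=f_0+f_1$, according to whether this action has rank $0$ or a rank in $\{1,\dots,m-1\}$.

\medskip\noindent\textbf{Step 1: comparison with $\rho_w$.} An audit of rank $m$ can begin only if there are times satisfying Eq.~\eqref{eq:chain}. So $\sigma=\infty$ on $\mathcal E$. A union bound and Eq.~\eqref{eq:gammafacts} give
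\[
\Prob(\mathcal E^c)\le HC^{m-2}\prod_{r=1}^mq_r=C^{m-2}\kappa^m\le\tfrac12.
\]
Since $\{s_h\notin\safe\}\cap\mathcal E\subseteq\mathcal D$, we obtain
\begin{equation}\label{eq:compare}
\Prob_{\rho_w}(s_h\notin\safe)=\Prob(s_h\notin\safe\mid\mathcal E)\le2f.
\end{equation}

\medskip\noindent\textbf{Step 2: splitting the gain.} Let $G_{\rm u}$ equal $G$ if some probe begins at an unsafe state, and $0$ otherwise. Let $G_{\rm s}=G-G_{\rm u}$. A probe that begins at an unsafe state fails within its first $C$ steps, by Lemma~\ref{lem:structure}(b). The update is then a probe update. Every probe update has $\beta\le\max\{\gamma,\lambda/\eta\}\le1/2$, by Lemma~\ref{lem:mass}(a).

Suppose instead that no probe begins at an unsafe state, and that an update is made. The set $X$ consists of the policies agreeing with every action since the start of the latest probe. These actions led from a safe state to failure, so $\pi^\star\notin X$ by Lemma~\ref{lem:structure}(a). Hence $G_{\rm s}=\beta w(X)$ in this case. In all cases $G_{\rm s}\ge0$ and $w'(\pi^\star)>0$.

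Call $t$ \emph{eligible} if $t<\min\{h,T\}$, $t\le\sigma$, and no earlier probe is still in progress at time $t$. Eligibility is determined by $\hist_t$. Probes begin only at eligible times, and at each such time one begins with conditional probability $q_1$.

\medskip\noindent\textbf{Step 3: fatal actions of rank zero.} These can contribute to $f_0$ only at eligible times. An action of rank $0$ is either drawn from $\nu_\gamma\le2\wbar_\gamma$ or is a shortcut. A shortcut $a$ has $\wbar_\gamma(s_t,a)\ge1/m-\gamma\ge1/(2m)$. So, given $\hist_t$ and the coins at time $t$, the probability of playing $a$ with rank $0$ is at most $2m\wbar_\gamma(s_t,a)$. Therefore
\[
f_0\le2m\,\E\sum_{t\text{ eligible}}\sum_a\wbar_\gamma(s_t,a)\Delta(s_t,a).
\]
Now sum Lemma~\ref{lem:probe}(a) over the probes that begin at safe states. At most one of them produces an update, and $G_{\rm s}\ge0$, so
\begin{equation}\label{eq:rankzero}
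\E G_{\rm s}\ge q_1\eta\,\E\sum_{t\text{ eligible}}\sum_a\wbar_\gamma(s_t,a)\Delta(s_t,a)\ge\frac{q_1\eta}{2m}f_0=6\lambda f_0.
\end{equation}

\medskip\noindent\textbf{Step 4: fatal actions of positive rank.} Suppose $a_t$ is fatal, $t<\min\{h,\sigma\}$, and its rank is $r\in\{1,\dots,m-1\}$. All states up to $s_t$ are then safe. If $r=1$, let $t'$ be the first time after the scheduled steps of the current probe. If $r\ge2$, let $t'=t+1$. For fixed $(t,r,t')$ this event is determined by $\hist_{t'}$, and we claim that on it
\begin{equation}\label{eq:claim}
\E[G_{\rm s}\mid\hist_{t'}]\ge\lambda.
\end{equation}

First suppose $T\le t'$. If $r=1$, failure follows a step of the probe. The gain is at least $\eta\gamma\ge\lambda$ if that step is clean, and is exactly $\lambda$ otherwise. If $r\ge2$, failure follows the audit action $a_t$. By Lemma~\ref{lem:mass}(b) the gain is at least $\eta\Lambda^{1-r}/3$, which is at least $\lambda$ because $q_1\Lambda^{r-1}=q_r\le1$.

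Now suppose $T>t'$. Consider the event that $\xi_{t',r+1}=1$ and that $\xi_{v,1}=\xi_{v,r+2}=0$ for all $t'\le v\le t'+C-1$, where we read $\xi_{v,m+1}$ as $0$. It is independent of $\hist_{t'}$ and has probability at least $q_{r+1}(1-2C\kappa)\ge q_{r+1}/2$. On this event an audit of rank $r+1$ begins at $t'$ and is not discarded. Since
\[
t'\le T-1\le t+C\le t'+C-1,
\]
failure immediately follows a step of this audit. Lemma~\ref{lem:mass}(c) then gives
\[
\E[G_{\rm s}\mid\hist_{t'}]\ge\frac{q_{r+1}}2\cdot\frac{\eta\Lambda^{-r}}{6m}=\frac{q_1\eta}{12m}=\lambda.
\]
This proves Eq.~\eqref{eq:claim}. The events indexed by $(t,r,t')$ are disjoint and have total probability $f_1$, so $\E G_{\rm s}\ge\lambda f_1$. Averaging this bound and Eq.~\eqref{eq:rankzero} with weights $6/7$ and $1/7$ yields
\begin{equation}\label{eq:signal}
\E G_{\rm s}\ge\tfrac67\lambda f.
\end{equation}

\medskip\noindent\textbf{Step 5: probes begun at unsafe states.} If $t$ is eligible and $s_t$ is unsafe, a fatal action occurred at some time $t_0<t$. Then $t_0<\min\{h,\sigma\}$, so $\mathcal D$ holds. Also $t<T\le t_0+C+1$. Consequently
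\begin{equation}\label{eq:count}
\E\,\#\{t\text{ eligible}:s_t\notin\safe\}\le Cf.
\end{equation}
Consider a probe begun at such a time. Its standard update contributes at least $-3\gamma\eta$ in expectation, by Lemma~\ref{lem:probe}(b). If instead it fails after a step that is not clean, this is one of its first $C$ steps. Lemma~\ref{lem:mass}(a) gives $\beta\le\lambda A^C/\gamma$, and Eq.~\eqref{eq:gain} gives $G\ge-2\beta$. Since $m\ge2$, we have $q_1A^C\le2q_1\Lambda=2q_2\le2\kappa$, and so
\[
2\beta\le\frac{\eta\,q_1A^C}{6m\gamma}\le\frac{\eta\kappa}{3m\gamma}=\frac{\eta}{48Cm}=3\gamma\eta.
\]
Each such probe thus contributes at least $-6\gamma\eta$ in expectation. By Eq.~\eqref{eq:count},
\begin{equation}\label{eq:noise}
\E G_{\rm u}\ge-6\gamma\eta\,q_1Cf=-\tfrac12\lambda f.
\end{equation}

Eqs.~\eqref{eq:signal}, \eqref{eq:noise} and~\eqref{eq:compare} give $\E G\ge\lambda f/3\ge(\lambda/6)\,\Prob_{\rho_w}(s_h\notin\safe)$. Finally, $\Lambda\ge A^C/2$ implies $\lambda\ge\kappa\gamma/(24m\Gamma)$, so $6/\lambda=O(C^3m^3\Gamma)$. \qed

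\subsection{Proof Of Lemma~\ref{lem:markov}}\label{app:markov}

This scheme replaces audits by probes with smaller thresholds, so that choosing an action does not require the set $X$. The ranks, coins and parameters below are local to this proof.

Let $b=64C$ and $R=bA^C$. Let the integer $\ell\ge1$ minimize $R^{\ell-1}H^{1/\ell}$, and call the minimum $\Psi$. Comparison with the integers $1$ and $\lceil\sqrt{\ln H/\ln R}\rceil$ gives
\[
\Psi\le\min\big\{H,e^{2\sqrt{\ln R\ln H}}\big\}.
\]
We also have $R^{\ell-1}\le H^{1/\ell}$. This is trivial for $\ell=1$, and otherwise follows by comparison with $\ell-1$. For $1\le r\le\ell$ set
\[
\gamma_r=\frac1{bR^{r-1}},\qquad\eta_r=\frac{\gamma_r}{A^{C+1}},\qquad q_r=\frac{R^{2(r-1)}}{2(C+1)\Psi}\le\frac1{2(C+1)}.
\]
The product $\lambda=q_r\gamma_r\eta_r=1/(2(C+1)b^2A^{C+1}\Psi)$ does not depend on $r$. Draw independent coins $\xi_{t,r}\sim\mathrm{Bernoulli}(q_r)$, and put $q_{\ell+1}=0$ and $\xi_{t,\ell+1}=0$.

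\medskip\noindent\textbf{The scheme.} At time $t$, let $r_t^-$ be the rank of the probe in progress, or $0$ if there is none. If $t<h$ and no probe of rank $\ell$ has begun, let $r_t$ be the largest $r\in\{r_t^-,\dots,\ell\}$ such that $\xi_{t,i}=1$ for all $r_t^-<i\le r$. Otherwise let $r_t=r_t^-$. If $r_t>r_t^-$, discard any probe in progress and begin a $\gamma_{r_t}$-probe, which has rank $r_t$. This schedule depends only on the coins.

If $r_t=0$, play from $\nu_{\gamma_1}$. Otherwise let $u$ be the probe's uniform draw. Play $u$ if $w(s_t,u)\ge\eta_{r_t}$, and play from $\nu_{\gamma_1}$ if not. At a clean step $j$ we have $w(s_t,u)\ge w(X_j)\ge\eta_{r_t}$, so this agrees with the definition of a probe. The action distribution $\mu_{r_t}(\cdot\mid s_t)$ depends only on $r_t$ and $s_t$. Hence the policy is Markov once the coins are fixed.

Call a probe of rank $r$ begun at $t$ \emph{complete} if $\xi_{v,r+1}=0$ for all $t\le v\le t+C$. Complete probes are never discarded, so they do not overlap. If failure immediately follows a clean step of a complete probe, apply its standard update. Otherwise leave $w$ unchanged. All updates have $\beta\le1/2$, so $w'(\pi^\star)>0$.

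Let $\sigma$ be the scheduled start of the first probe of rank $\ell$, or $\infty$ if there is none. The policy $\rho_w$ acts as above, with coins conditioned on $\sigma=\infty$. If $\sigma<\infty$, there are times $t_1\le\dots\le t_\ell<h$ with $t_{r+1}-t_r\le C$ and $\xi_{t_r,r}=1$ for all $r$. Therefore
\[
\Prob(\sigma<\infty)\le H(C+1)^{\ell-1}\prod_{r=1}^\ell q_r=\frac{(C+1)^{\ell-1}}{(2(C+1))^\ell}\le\frac12.
\]
Let $f$ be the probability, with unconditioned coins, of a fatal action before time $\min\{h,\sigma\}$. Call $t$ eligible if $t<\min\{h,T\}$ and $t\le\sigma$. The arguments for Eqs.~\eqref{eq:compare} and~\eqref{eq:count} apply unchanged. They show that $\Prob_{\rho_w}(s_h\notin\safe)\le2f$, and that the expected number of eligible times with an unsafe state is at most $Cf$.

\medskip\noindent\textbf{Each rank tests the previous one.} We claim that, for $1\le r\le\ell$,
\begin{equation}\label{eq:dominate}
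\mu_{r-1}(a\mid s)\le\frac4{b\gamma_r}\,\wbar_{\gamma_r}(s,a).
\end{equation}
Since $\gamma_r\le\gamma_1=1/b$, we have $\nu_{\gamma_1}\le2\wbar_{\gamma_1}\le2\wbar_{\gamma_r}/(b\gamma_r)$. This settles $r=1$. For $r\ge2$,
\[
\mu_{r-1}(a\mid s)\le\nu_{\gamma_1}(a\mid s)+\tfrac1A\,\I\{w(s,a)\ge\eta_{r-1}\}.
\]
Here $\eta_{r-1}=b\gamma_r/A$. So when the indicator is one, $\wbar_{\gamma_r}(s,a)\ge b\gamma_r/(2A)$. The second term is thus also at most $2\wbar_{\gamma_r}(s,a)/(b\gamma_r)$, which proves Eq.~\eqref{eq:dominate}.

\medskip\noindent\textbf{The expected gain.} Condition on $\hist_t$ at an eligible time. For $r_t^-<r\le\ell$ put $P_r=\prod_{r_t^-<i<r}q_i$, and put $P_r=0$ for other $r$. Then $\sum_rP_r\le2$, and $\Prob(r_t=r-1\mid\hist_t)\le P_r$ for $1\le r\le\ell$. A complete probe of rank $r$ begins at $t$ with probability
\[
P_rq_r(1-q_{r+1})^{C+1}\in[P_rq_r/2,\;P_rq_r].
\]
This event involves only coins, which are independent of the uniform draws and of the randomness of the transitions. So Lemma~\ref{lem:probe} applies conditionally on it.

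Let $g_t$ be the gain due to a complete probe begun at $t$, with $g_t=0$ if there is none. Then $G=\sum_tg_t$. If $s_t$ is safe, Lemma~\ref{lem:probe}(a) and Eq.~\eqref{eq:dominate} give
\[
\E[g_t\mid\hist_t]\ge\sum_{r=1}^\ell\frac{P_rq_r\eta_r}2\cdot\frac{b\gamma_r}4\sum_a\mu_{r-1}(a\mid s_t)\Delta(s_t,a)\ge8C\lambda\,\Prob(r_t<\ell,\ a_t\text{ is fatal}\mid\hist_t).
\]
If $s_t$ is unsafe, Lemma~\ref{lem:probe}(b) gives $\E[g_t\mid\hist_t]\ge-3\sum_rP_rq_r\gamma_r\eta_r\ge-6\lambda$. Summing over eligible times,
\[
\E G\ge8C\lambda f-6C\lambda f\ge C\lambda\,\Prob_{\rho_w}(s_h\notin\safe).
\]
The price is $1/(C\lambda)=O(C^2A^{C+1}\Psi)$. \qed

\subsection{Proof Of Lemma~\ref{lem:probe}}\label{app:probe}

Put $M_j=A^jw(X_j)$ and $M^\star_j=A^j\,\I\{\pi^\star\in X_j\}$. The sets $X_j(s_{t+j},a)$, $a\in\mathcal A$, partition $X_j$. The draw $u_{j+1}$ is uniform given the history through $s_{t+j}$. So $M$ and $M^\star$ are martingales for this filtration, and both start at $1$.

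Let $J=T-t$. Let $\tau$ be the first $j\ge1$ such that $j=J$, $M_j<\gamma$, or $j=C+1$. Let $I$ be the indicator that failure immediately follows a clean step. When $I=1$ we have $\tau=J$, and the standard update has $\beta=\eta A^J\le\gamma$. By Eq.~\eqref{eq:gain},
\begin{equation}\label{eq:g}
g\ge\eta\,I\big(M_\tau-(1+2\gamma)M^\star_\tau\big).
\end{equation}
If $J\le C+1$ and $I=0$, then $M_\tau<\gamma$. Hence
\begin{equation}\label{eq:stopped}
IM_\tau\ge M_\tau-\gamma\qquad\text{on the event }\{J\le C+1\}.
\end{equation}

For (b), Lemma~\ref{lem:structure}(b) gives $J\le C$. Optional stopping gives $\E M_\tau=\E M^\star_\tau=1$. By Eqs.~\eqref{eq:g} and~\eqref{eq:stopped}, $\E g\ge\eta(1-\gamma)-\eta(1+2\gamma)=-3\gamma\eta$.

For (a), following $\pi^\star$ from a safe state cannot lead to failure. So $IM^\star_\tau=0$ and $g=\eta IM_\tau\ge0$. Fix $a$ with $\wbar_\gamma(s_t,a)>0$. If $u_1=a$, the first step is clean and $a$ is played. Thus the event $U_a=\{u_1=a,\ s_{t+1}\notin\safe\}$ has probability $\Delta(s_t,a)/A$. Since $t+1\le h$, Lemma~\ref{lem:structure}(b) gives $J\le C+1$ on $U_a$. This event is determined after step $1$, so optional stopping and Eq.~\eqref{eq:stopped} give
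\[
\E[g\,\I_{U_a}]\ge\eta\,\E[(M_1-\gamma)\I_{U_a}]=\eta\,(Aw(s_t,a)-\gamma)\frac{\Delta(s_t,a)}A=\eta\,\wbar_\gamma(s_t,a)\Delta(s_t,a).
\]
Summing over the disjoint events $U_a$ proves (a). \qed

\subsection{Proof Of Lemma~\ref{lem:mass}}\label{app:mass}

A plurality action retains at least a fraction $1/A$ of the weight of $X$. Together with the definition of a clean step, this proves (a). In particular, $w(X)\ge\eta$ after every action of rank $1$.

Suppose the last step of an audit is not a shortcut. We claim that it retains at least a fraction $(1-1/m)/(A-1)$. If $A\ge m$, this holds because $1/A=(1-1/A)/(A-1)$. If $A<m$, some action has $w(s_t,a)\ge1/m$. As no shortcut is available, this action carries less than a fraction $1/m$ of the weight of $X$. One of the other $A-1$ actions then carries the claimed fraction.

The earlier steps of the audit together retain at least $A^{-(C-1)}\ge1/\Lambda$. So after any audit action of positive rank, at least a fraction $(1-1/m)/\Lambda$ of the audit's initial weight remains. An audit of rank $r$ begins directly after an action of rank $r-1$. By induction, after any action of rank $r\ge1$,
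\[
w(X)\ge\eta\,(1-1/m)^{r-1}\Lambda^{1-r}.
\]
Since $(1-1/m)^{m-1}\ge1/3$, this proves (b).

Any audit, with or without a shortcut, retains at least a fraction $1/(mA^C)\ge1/(2m\Lambda)$ of its initial weight. Combining this with (b) proves (c). \qed

\subsection{Proof Of Lemma~\ref{lem:structure}}

Balls of radius $1/(4A\phi)$ around the chosen points of $\Theta$ are disjoint, and lie in a ball of radius $B+1/(4A\phi)$. Comparing volumes bounds $|\Pi|$. By maximality, some chosen point $\theta$ is within $1/(2A\phi)$ of $\theta^\star$. Let $\pi^\star$ be its greedy policy. For $a=\pi^\star(s)$,
\[
\pi^a_s(\theta^\star)\ge\pi^a_s(\theta)-\frac1{2A}\ge\frac1{2A}>0.
\]
If $s$ is safe, the winning probability of $\pi(\theta^\star)$ from $s$ is one. It is also an average of winning probabilities from the successor states. So every action that $\pi(\theta^\star)$ plays with positive probability leads almost surely to a safe state. This proves (a).

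Any event concerning the trajectory has probability, under an arbitrary policy, at most $A^H$ times its probability under uniform actions. Condition~\ref{cond:epw} therefore holds under every policy, which gives $T\le t+C$ in (b). Suppose that for some $t\le h$ and $t'>t$, with positive probability $s_t$ is unsafe and $s_{t'}$ is safe. The policy that switches to $\pi(\theta^\star)$ at time $t'$ wins almost surely on this event. This contradicts $T\le t+C$. \qed

\section{Lower Bound Proof}\label{app:lower}

The hard game repeats a chain of overlapping combination locks. The last action of one lock is the first action of the next. Testing a guess for one lock therefore commits the learner to the next, which has a longer combination and is typically more likely to be enforced. We construct the games, verify the EPW condition, and then prove Theorem~\ref{thm:lower}.

\subsection{Construction}

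Let $\mathcal A=\{0,\dots,A-1\}$ and set
\[
L=(m+1)C+1,\qquad N=\lfloor(H-2)/L\rfloor,\qquad n=\left\lfloor\frac{\Gamma k}{6000\,Cm\,\epsilon}\right\rfloor,\qquad Z=50(n+1)^2.
\]
We have $H\ge(m+4)C\ge L+2$. For $m\le4$ this follows from $H\ge8C$. For $m\ge5$ it follows from $H\ge2^{m-1}C$. The latter holds by the definition of $m$ if $\Lambda=1$. Otherwise it holds because $H\ge\Lambda^m$ and $\Lambda\ge\max\{2,C\}$. Consequently
\begin{equation}\label{eq:sizes}
N\ge\frac{H-2}{2L}\ge\frac H{3L},\qquad m+1\le L\le3Cm.
\end{equation}

\noindent\textbf{States.} The first transition ignores the action and draws a context $j\in\{0,\dots,k\}$ and an independent uniform label $z\in\{1,\dots,Z\}$. Each context $j\ge1$ has probability $10\epsilon/k$. Later states record $j$, $z$ and the actions taken since time $1$. There is also one failure state at each positive level. This finite set can be embedded in $\mathbb R^d$. In context $0$ the agent always wins. The times $1,\dots,NL$ are divided into $N$ \emph{blocks}, each with positions $0,\dots,L-1$.

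\medskip\noindent\textbf{Policy Class.} A \emph{code} is a string $x=(x_0,\dots,x_{L-1})\in\mathcal A^L$ with $x_{rC}\ne0$ for $r=1,\dots,m+1$. There are $Q=A\Lambda^{m+1}$ codes, which we number from $1$ to $Q$. Let $\Theta=\{0\}\cup\{1,\dots,Q\}^k\subset\mathbb R^k$, and let $\pi(0)$ be the uniform policy. For $\theta\ne0$ and context $j\ge1$, let $x$ be the code numbered $\theta_j$. At position $i$ of a block, $\pi(\theta)$ plays $x_i$ if the earlier actions of that block were $x_0,\dots,x_{i-1}$. In all other situations it plays $0$. Distinct parameters are at distance at least one, so the class is Regular with $\phi=1$ and $B=\sqrt k\,Q$. Since $\Lambda^{m-1}\le H$, we have $B\le\sqrt k\,A^{2C+1}H$.

\medskip\noindent\textbf{Transitions.} For $1\le r\le m+1$, \emph{window $r$} of a block consists of positions $(r-1)C,\dots,rC$. It is \emph{open} if the actions at positions $C,2C,\dots,(r-1)C$ are all nonzero. In particular, window $1$ is always open.

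A game is specified by a parameter $\theta^\star\ne0$ and a table. For each label $z$, the table says which windows of which blocks are \emph{armed}. Consider context $j\ge1$, and let $x$ be the code numbered $\theta^\star_j$. After the action at position $rC$ of a block, the game moves to the failure state if window $r$ is open and armed and the actions of the block so far differ from $(x_0,\dots,x_{rC})$. There are no other failures.

\subsection{Verification Of The EPW Condition}

The policy $\pi(\theta^\star)$ plays the correct code in every block, so it always wins and $s_0$ is safe. Let $s$ be an unsafe non-failure state at level $t\ge1$. Starting from $s$, the policy $\pi(\theta^\star)$ fails at the end of some open, armed window $r$.

We claim that the first action of this window is taken before time $t$. Otherwise $\pi(\theta^\star)$ chooses all the actions of the window. If $r=1$, it plays $x_0,\dots,x_C$ and does not fail there. If $r\ge2$, its first action in the window is nonzero, because the window is open. But $\pi(\theta^\star)$ plays a nonzero action only when the block matches $x$ so far, and it then continues to match. Again it does not fail there, which proves the claim.

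So the actions recorded in $s$ already determine that the window is open. They also already differ from $x$ within this block, since otherwise $\pi(\theta^\star)$ would complete the code. The window's last action is at time at most $t-1+C$. Hence every continuation from $s$ fails by time $t+C$. It follows that every $C$-step ancestor of a non-failure state is safe, and in particular Condition~\ref{cond:epw} holds.

\subsection{Proof Of Theorem~\ref{thm:lower}}

Draw $\theta^\star$ uniformly from $\{1,\dots,Q\}^k$. Independently for each label, block and $r$, arm window $r$ with probability $p_r$, where
\[
p_{m+1}=1,\qquad p_r=\frac{A\Lambda^r}\Gamma\,p_{r+1}\quad(2\le r\le m),\qquad p_1=\min\{1,3/N\}.
\]
By Eq.~\eqref{eq:gammafacts}, these are probabilities and $A\Lambda p_2=\Gamma/H$.

We may assume that the learner plays exactly $n$ episodes. Fix $j\ge1$, and follow these episodes by a \emph{test episode}, in which the returned policy is run in context $j$. We will show that the test episode fails with probability at least $0.4$, averaged over the random game. We make two changes to the experiment.

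First, instead of consulting the table, draw the armed windows afresh in each of the $n+1$ episodes. The two experiments can be coupled to agree unless a label repeats. A repeat has probability at most $(n+1)^2/Z=0.02$.

Second, define the \emph{null experiment}, in which every open, armed window in context $j$ causes failure at its end, whatever the actions were. Other contexts are unchanged. Everything in the null experiment is independent of the code $x$ numbered $\theta^\star_j$. Call one of its episodes a \emph{hit} if it has context $j$ and fails at the end of some window $r$, with the actions of that block equal to $(x_0,\dots,x_{rC})$. Run with the same randomness, the experiments before and after the second change agree unless there is a hit.

Suppose a null episode in context $j$ fails at window $r$. The prefix $(x_0,\dots,x_{rC})$ is uniform over $A\Lambda^r$ strings, all with nonzero last entry. So, given the entire null transcript,
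\begin{equation}\label{eq:hit}
\Prob(\text{the episode is a hit}\mid\text{transcript})\le\frac{\I\{\text{its last action is nonzero}\}}{A\Lambda^r}.
\end{equation}

\noindent\textbf{Hits During Training.} Consider one null training episode, conditioned on having context $j$. For a block $i$ and $r\le m$, let $U_{i,r}$ be the event that the agent reaches position $rC$ of block $i$ with window $r$ open, and plays a nonzero action there. This event does not depend on whether windows $r$ and $r+1$ of that block are armed, since neither has yet affected any observation.

On $U_{i,r}$, window $r+1$ is open. If it is also armed, the episode fails within block $i$. An episode fails in at most one block, so
\[
p_{r+1}\sum_i\Prob(U_{i,r})\le1.
\]
The probability of failing at some window $r$ with a nonzero last action is therefore $p_r\sum_i\Prob(U_{i,r})\le p_r/p_{r+1}$. By Eqs.~\eqref{eq:hit}, \eqref{eq:gammafacts} and~\eqref{eq:sizes}, the episode is a hit with probability at most
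\[
\sum_{r=1}^m\frac{p_r}{p_{r+1}A\Lambda^r}+\frac1{A\Lambda^{m+1}}\le\frac{p_1H}\Gamma+\frac{m-1}\Gamma+\frac2\Gamma\le\frac{9L+m+1}\Gamma\le\frac{30\,Cm}\Gamma.
\]
Each training episode has context $j$ with probability $10\epsilon/k$. So the probability of any hit during training is at most
\[
n\cdot\frac{10\epsilon}k\cdot\frac{30\,Cm}\Gamma\le0.05.
\]

\noindent\textbf{The Test Episode.} In the null experiment, the test episode fails whenever window $1$ of some block is armed. This has probability $1-(1-p_1)^N\ge1-e^{-3}\ge0.95$. Given that it fails, it is a hit with probability at most $1/(A\Lambda)\le1/2$, by Eq.~\eqref{eq:hit}. Undoing the two changes, the test episode of the original experiment fails with probability at least
\[
0.95/2-0.05-0.02\ge0.4.
\]

Let $Y=1-V(\pi)$ be the failure probability of the returned policy in the random game. Summing over the contexts $j\ge1$ gives $\E Y\ge4\epsilon$. Also $Y\le10\epsilon$ always, since context $0$ never fails. Thus
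\[
4\epsilon\le\E Y\le\epsilon+9\epsilon\,\Prob(Y>\epsilon),
\]
and so $\Prob(Y>\epsilon)\ge1/3$. This probability is an average over games, so the same bound holds for at least one fixed game. \qed

\end{document}
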